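# Decentralized Nash Equilibria Learning of Minty Stochastic Games with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents in a discounted general-sum stochastic game with unknown dynamics. Each agent has a $d$-dimensional policy parameter and sees only the state, its own action and its own reward. We assume bounded score functions and a solution of the Minty variational inequality of the pseudo gradient. State coverage, gradient domination, concavity and Lipschitz continuity of the pseudo gradient are not required.

We give a decentralized algorithm whose latest output after $n$ trajectories has Nash gap $\widetilde O(n^{-1/2})$ almost surely. It finds an $\epsilon$-Nash equilibrium from $\widetilde O(\epsilon^{-2})$ trajectories. This exponent is optimal, whereas earlier methods under the Minty condition need order $\epsilon^{-4}$ samples and reach only first-order equilibria. The algorithm is a reduction to single-agent learning with overhead polynomial in $N$ and $d$. It runs in polynomial time for smooth policies with gradient domination, and for finite Minty games with an arbitrary initial distribution.

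## 1. Introduction

Stochastic games (Shapley, 1953) describe several agents who control one Markov process and collect different rewards. Computing a stationary equilibrium of a general-sum stochastic game is PPAD-hard even when the model is known (Daskalakis et al., 2023), so efficient learning requires some structure. A common choice is the Minty condition on the pseudo gradient, which is much weaker than monotonicity.

Chen and Li (2022) studied decentralized learning under this condition with continuous states and actions. They also assumed policies concave in their parameters, bounded and Lipschitz scores, and an everywhere positive discounted state density. Their main theorem states that a weighted average of the Nash gaps of a two-loop policy gradient method tends to zero in probability. Their bounds amount to roughly $\epsilon^{-24}$ trajectories for accuracy $\epsilon$. Giannou et al. (2022) proved local convergence of policy gradient methods to stable equilibria. Anagnostides et al. (2024) obtained $O(\epsilon^{-2})$ iterations under a generalized Minty condition, with exact gradients and an initial distribution of full support. Etesami (2026) proved asymptotic last-iterate convergence for variationally stable games with independent chains.

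Better sample bounds come from stochastic variational inequalities. Kotsalis et al. (2022) obtained residual $\epsilon$ from $O(\epsilon^{-4})$ samples under the Minty condition. Alacaoglu and Kim (2026) obtained the same exponent for weak Minty problems with unbounded variance. Ji et al. (2026) reached $\widetilde O(\epsilon^{-2})$, but for monotone operators. The work closest to ours in method is Anagnostides et al. (2025), who gave a centralized polynomial-time ellipsoid algorithm with an exact oracle. Its cuts have margin of order $\epsilon^2$, so replacing the oracle by sample averages costs $\epsilon^{-4}$ again. In a stochastic game these methods yield first-order equilibria, and gradient domination is needed to pass to Nash equilibria.

This paper improves the main theorem of Chen and Li in three respects (Theorem 12).

1. **Hypotheses.** Coverage, concavity and Lipschitz scores are removed. We find Nash equilibria even when some first-order equilibria are not Nash equilibria.
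2. **Mode of convergence.** The Nash gap of the last iterate tends to zero almost surely.
3. **Rate.** The number of trajectories is $\widetilde O(\epsilon^{-2})$, with polynomial dependence on $N$.

The proof has two main steps. First, suppose an agent can gain $\epsilon$, and let it move a log-uniform fraction of the way to a best response. The expected pseudo gradient there separates the current profile from every Minty solution with margin of order $\epsilon/\log(1/\epsilon)$. Hence estimates of accuracy nearly $\epsilon$ suffice for a cutting-plane method.

Second, agents who detectably influence one another can run such a method together by encoding bits in their play. The difficulty is that a group's subgame need not inherit the Minty condition. We let the remaining agents run stochastic gradient descent. This either certifies the Minty inequality where the group needs it, or exposes a new influence, and there are at most $N(N-1)$ influences to expose.

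Several ingredients are borrowed. Searching a segment for a cut appears in Solodov and Svaiter (1999). Sampling a segment to turn gradients into value differences appears in Cutkosky et al. (2023). We use the ellipsoid certificates of Nemirovski et al. (2010) and the treatment of constraints of Cutkosky and Orabona (2018). Conveying information through payoffs is known from completely uncoupled dynamics (Babichenko, 2012) and multiplayer bandits (Boursier and Perchet, 2019).

Section 2 formulates the problem. Section 3 proves the separation inequality and the existence of an equilibrium. Sections 4 and 5 treat exact and unknown pseudo gradients. Section 6 gives two examples, including the lower bound, and Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Pi_i$ is the projection onto $\Theta_i$. The symbol $\mathrm{poly}$ denotes a universal polynomial, and $\widetilde O$ hides logarithmic factors. Running time counts arithmetic operations, policy and score evaluations, and projections and linear minimizations over the sets $\Theta_i$.

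## 2. Problem Formulation

The game has agents $\mathcal N=\{1,\dots,N\}$, a standard Borel state space $\mathcal S$ and standard Borel action spaces $\mathcal A_i$. It has a transition kernel, a fixed initial distribution, rewards $|r_i|\le U$ and a discount factor $\gamma\in(0,1)$.

Agent $i$ has stationary policies $\pi_{\theta_i}$ indexed by a nonempty compact convex set $\Theta_i\subset\mathbb R^d$. Padding with zeros, we take the same $d\ge2$ for all agents. For $\theta\in\Theta=\prod_i\Theta_i$, the total rewards and the pseudo gradient are
$$J_i(\theta)=\mathbb E_\theta\sum_{t\ge0}\gamma^t r_i(s_t,a_t),\qquad F=(F_i)_{i\in\mathcal N},\qquad F_i=-\nabla_{\theta_i}J_i .$$

**Definition 1.** The Nash gap is $G=\sum_iG_i$, where
$$G_i(\theta)=\max_{y_i\in\Theta_i}J_i(y_i,\theta_{-i})-J_i(\theta).$$
A profile is an $\epsilon$-Nash equilibrium if $\max_iG_i(\theta)\le\epsilon$. An $\eta$-best response of agent $i$ to $\theta$ is a point $y_i$ that attains the above maximum to within $\eta$.

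**Definition 2** (Chen and Li, 2022). Let $\gamma_k>0$ with $\sum_k\gamma_k=\infty$. A random sequence $(\theta_k)$ is a $\gamma_k$-weighted asymptotic Nash equilibrium with probability 1 (in probability) if
$$\max_i\frac{\sum_{k\le K}\gamma_kG_i(\theta_k)}{\sum_{k\le K}\gamma_k}\to0$$
almost surely (in probability).

The agents learn from finite trajectories started from the initial distribution. Each observes the states and its own actions and rewards. There is no communication channel. The agents follow a common deterministic schedule, for which they know their own indices, $N$, $d$, $\gamma$ and the bounds in the assumptions.

## 3. Existence of Nash Equilibrium

**Assumption 1.** One of the following holds.

(i) The policy densities $\pi_{\theta_i}(a_i|s)$ are positive and continuously differentiable in $\theta_i$, and $\|\nabla_{\theta_i}\log\pi_{\theta_i}(a_i|s)\|\le B$.

(ii) The game is finite and the policies are directly parameterized.

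**Assumption 2** (Minty condition). There is $\theta^*\in\Theta$ with $\langle F(\theta),\theta-\theta^*\rangle\ge0$ for all $\theta\in\Theta$.

Assumptions 1(i) and 2 are among those used by Chen and Li. Assumption 1(i) also admits softmax and log-linear policies with bounded features.

We fix units as follows. Divide all parameters by one constant so that $\|\theta_i\|\le1$, and let $B\ge1$ bound the score in these units. In case (ii), the constant is $\sqrt{|\mathcal S|}$ and we put $B=\sqrt{|\mathcal S|}\max_i|\mathcal A_i|$. Then divide all rewards by one constant so that
$$UB\le(1-\gamma)^2 .$$
Both changes preserve Assumption 2. To read our bounds in the original reward units, replace $\epsilon$ by $\epsilon(1-\gamma)^2/(UB)$.

In case (i), the policy gradient formula (Baxter and Bartlett, 2001) is
$$F_i(\theta)=-\mathbb E_\theta\sum_{t\ge0}\gamma^tr_i(s_t,a_t)\sum_{l\le t}\nabla_{\theta_i}\log\pi_{\theta_i}(a_{i,l}|s_l).\tag{1}$$
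In case (ii), the $(s,a_i)$ coordinate of $F_i$ is $-\sqrt{|\mathcal S|}\sum_t\gamma^t\mathbb P_\theta(s_t=s)\bar Q_i(s,a_i)$, where $\bar Q_i$ is the action value averaged over the other agents' actions. In both cases $J_i$ is continuously differentiable along segments of $\Theta$, and
$$|J_i|\le1,\qquad\|F_i\|\le1.$$

For $z_i,y_i\in\Theta_i$ and $\eta\in(0,1)$, let $\nu_\eta(z_i,y_i)$ be the law of $z_i+u(y_i-z_i)$, where $u$ has density $1/(u\log(1/\eta))$ on $[\eta,1]$.

**Lemma 3.** Let Assumption 1 hold and let $y_i$ be an $\eta$-best response to $z\in\Theta$. If $x_i\sim\nu_\eta(z_i,y_i)$ and $x=(x_i,z_{-i})$, then
$$\mathbb E\langle F(x),z-x\rangle=\mathbb E\langle F_i(x),z_i-x_i\rangle\ge\frac{G_i(z)-3\eta}{\log(1/\eta)} .$$

**Proof.** Put $x(u)=(z_i+u(y_i-z_i),z_{-i})$ and $\varphi(u)=J_i(x(u))$. Then
$$\langle F(x(u)),z-x(u)\rangle=u\varphi'(u).\tag{2}$$
The expectation therefore equals $(\varphi(1)-\varphi(\eta))/\log(1/\eta)$. It remains to use $\varphi(1)-\varphi(0)\ge G_i(z)-\eta$ and $|\varphi'|\le2$. ∎

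Identity (2) also gives existence, by the increase-along-rays argument of Crespi et al. (2004).

**Theorem 4.** Under Assumptions 1 and 2, $\theta^*$ is a Nash equilibrium.

**Proof.** Take $z=\theta^*$ and any $y_i$ in (2). Assumption 2 gives $\varphi'\le0$ on $(0,1]$, so $\varphi(1)\le\varphi(0)$. ∎

## 4. Learning Nash Equilibria with Exact Pseudo Gradients

We first use Lemma 3 in its simplest form. In this section agent $j$ observes $F_j$ at the profile being played, and approximate best responses are available. The algorithm is an extra-gradient method whose extrapolation points toward a best response.

**Algorithm 1.** Choose $\theta_1\in\Theta$. For $k=1,2,\dots$, with $\eta_k=(k+1)^{-1/2}$:

1. Each agent $i$ in turn finds an $\eta_k$-best response $y_i$ to $\theta_k$ and privately draws $x_i\sim\nu_{\eta_k}(\theta_{i,k},y_i)$. The profile $x^i=(x_i,\theta_{-i,k})$ is played.
2. Each agent $j$ sets $v_{j,k}=\frac1N\sum_iF_j(x^i)$ and $\theta_{j,k+1}=\Pi_j(\theta_{j,k}-k^{-1/2}v_{j,k})$.

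**Theorem 5.** Under Assumptions 1 and 2, for every $K$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\frac1K\sum_{k\le K}G(\theta_k)\le\frac{N^2\log(K+1)}{\sqrt K}\Big(11+3\sqrt{\log(2/\delta)}\Big).$$

**Proof.** Let $Y_k=\sum_j\langle v_{j,k},\theta_{j,k}-\theta_j^*\rangle$, so $|Y_k|\le2N$. Lemma 17 gives $\sum_{k\le K}Y_k\le3N\sqrt K$.

Write $\theta_k-\theta^*=(x^i-\theta^*)+(\theta_k-x^i)$. By Assumption 2 and Lemma 3, for $k\le K$,
$$\mathbb E[Y_k\mid\text{past}]\ge\frac{G(\theta_k)-3N\eta_k}{N\log(1/\eta_k)}\ge\frac{2G(\theta_k)}{N\log(K+1)}-9\eta_k .$$
By Lemma 16, with probability at least $1-\delta$, the sum of these conditional means exceeds $\sum_kY_k$ by at most $4N\sqrt{2K\log(2/\delta)}$. Since $\sum_{k\le K}\eta_k\le2\sqrt K$, the claim follows. ∎

## 5. Learning Nash Equilibria with Unknown Pseudo Gradients

Algorithm 1 needs about $\epsilon^{-2}$ best responses, and each costs about $\epsilon^{-2}$ trajectories. We now reduce the number of best responses to a polynomial in $N$, $d$ and $\log(1/\epsilon)$. Assumptions 1 and 2 hold throughout this section.

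### 5.1 Error Analysis of the Estimators

Define
$$\Phi_i(\theta)=\big(F_i(\theta),\ \langle F_i(\theta),\theta_i\rangle,\ J_i(\theta)\big),\qquad \mu_A(\theta)=\sum_{j\in A}\langle F_j(\theta),\theta_j-\theta^*_j\rangle\quad(A\subseteq\mathcal N).$$
Assumption 2 says that $\mu_{\mathcal N}\ge0$. The functions $\mu_A$ appear only in the analysis.

**Lemma 6.** Let $\theta\in\Theta$ and $\eta\in(0,1)$. From at most $N+1$ trajectories of length $\lceil2\log(7/\eta)/(1-\gamma)\rceil$, every agent $i$ can compute an estimate $\hat\Phi_i=(\hat F_i,\langle\hat F_i,\theta_i\rangle,\hat J_i)$ with
$$\|\hat F_i\|\le1,\qquad|\hat J_i|\le1,\qquad\|\mathbb E\hat\Phi_i-\Phi_i(\theta)\|\le\eta/2 .$$

We call this one *sample* at $\theta$.

**Proposition 7.** Let $\eta,\delta\in(0,1/2)$ and let the other agents keep their parameters fixed. Agent $i$ can find an $\eta$-best response with probability at least $1-\delta$ from
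$$C_{\rm br}\,\eta^{-2}\,\mathrm{poly}\big(\log(1/(\eta\delta))\big)$$
trajectories of length $O(\log(C_{\rm br}/\eta)/(1-\gamma))$, where $C_{\rm br}\ge1$ is as follows.

(a) Under Assumption 1(i), $C_{\rm br}=O\big(d\,(6B/(1-\gamma))^d\big)$.

(b) Under Assumption 1(i), suppose also that the score is $L_\Theta$-Lipschitz and that, for some $M\ge1$,
$$G_i(\theta)\le M\max_{y_i\in\Theta_i}\langle F_i(\theta),\theta_i-y_i\rangle\quad\text{for all }\theta\in\Theta.\tag{3}$$
Then $C_{\rm br}=O\big(M^4(B+L_\Theta)^2/(1-\gamma)^2\big)$.

(c) Under Assumption 1(ii), $C_{\rm br}=\mathrm{poly}(|\mathcal S|,\max_i|\mathcal A_i|,1/(1-\gamma))$.

In (b) and (c) the running time is polynomial.

Both statements use standard single-agent techniques and are proved in Appendix B.

A *plan* of agent $i$ is a periodic sequence $(\sigma_i^s)_{s\ge1}$ of distributions on $\Theta_i$. A parameter, or a single distribution, is regarded as a constant plan. For a joint plan $\sigma$ and a function $f$ on $\Theta$, let $f[\sigma]$ be the average of $\mathbb Ef(\theta^s)$ over one common period, where the $\theta^s_j\sim\sigma_j^s$ are independent. In particular, $\mu_{\mathcal N}[\sigma]\ge0$.

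Fix $\eta,\delta$ and an integer $n\ge96\eta^{-2}\log(2/\delta)$ that is a multiple of all periods in use. The algorithm is built from three *operations*.

- **Execution of $\sigma$.** The agents take $n$ samples, the $s$-th at a fresh draw from $\sigma^s$. Each agent averages its estimates. The operation is *accurate* if, for every $i$, agent $i$'s average is within $\eta$ of $\Phi_i[\sigma]$.
- **Release of a set $Q$ from $\sigma$.** The agents take $n$ samples. Those outside $Q$ follow $\sigma$. Each $q\in Q$ starts anywhere in $\Theta_q$ and plays $x_q^{s+1}=\Pi_q(x_q^s-2n^{-1/2}\hat F_q^s)$. Its $n$ iterates, repeated periodically, form a plan $\tilde\sigma_q$. Put $\tilde\sigma_j=\sigma_j$ for $j\notin Q$. The operation is *accurate* if $\mu_{\{q\}}[\tilde\sigma]\le3\eta$ for all $q\in Q$.
- **Best-response call.** One agent runs the routine of Proposition 7. The operation is *accurate* if it returns an $\eta$-best response.

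**Lemma 8.** Given the past, each operation is accurate with probability at least $1-N\delta$.

**Proof.** In an execution, the centered estimates are independent and have norm at most $2\sqrt3$. By Lemma 16, their average exceeds $\eta/2$ in norm with probability at most $2e^{-n\eta^2/96}\le\delta$. The bias adds at most $\eta/2$.

In a release, let $Y_s=\langle\hat F_q^s,x_q^s-\theta_q^*\rangle\in[-2,2]$. Lemma 17 gives $\frac1n\sum_sY_s\le2/\sqrt n\le\eta$. The points $x^s_Q$ are determined by the past, and the other agents draw afresh. So the conditional mean of $Y_s$ is within $\eta$ of the $s$-th term in the average $\mu_{\{q\}}[\tilde\sigma]$. By Lemma 16, the average of the conditional means exceeds $\frac1n\sum_sY_s$ by more than $\eta$ with probability at most $2e^{-n\eta^2/32}\le\delta$.

A union bound over the agents finishes both cases. The third case is Proposition 7. ∎

### 5.2 Design of Algorithm 2

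The outer loop consists of epochs $k=1,2,\dots$. For an integer $R\ge2$, put
$$\tau_k=\Big(1-\frac1R\Big)^k,\quad\eta_k=\frac{\tau_k}{4R},\quad\Lambda_k=\log\frac1{\eta_k},\quad H_k=\Big\lceil2Nd(Nd+1)\log\frac{13N}{\eta_k}\Big\rceil .$$
Then
$$\tau_{k+1}=\tau_k-4\eta_k,\qquad\eta_k\le\tau_k/8,\qquad\Lambda_k>1,\qquad\sum_{l\ge k}\eta_l=\tau_k/4.\tag{4}$$

The number $\ell_k$ of operations in epoch $k$ is fixed by the schedule below and is nondecreasing. These operations use accuracy $\eta_k$ and confidence parameter $\delta_k=\eta_k/(N\ell_k)$. Their sample size $n_k$ is the least power of two that is at least $96\eta_k^{-2}\log(2/\delta_k)$. Thus every plan made in one epoch can be executed in all later epochs.

The agents keep a *library* of pairs $(\sigma,\sigma')$ of joint plans, initially empty. Each agent stores only its own components, labeled by their place in the schedule. For such a pair and $0\le j\le N$, let $\sigma^{(j)}$ be the hybrid in which agents $1,\dots,j$ follow $\sigma'$ and the others follow $\sigma$.

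**Calibration.** At the start of epoch $k$, all hybrids of all library pairs are executed. Agent $i$ declares an edge $j\to i$, for $j\ne i$, if for some pair its estimates at $\sigma^{(j-1)}$ and $\sigma^{(j)}$ are more than $\tau_k$ apart. Let $\mathcal E_k$ be the set of these edges. The *ancestors* of $i$ are $i$ itself and the agents with a directed path to $i$.

**Broadcast.** Agent $j$ sends a bit as follows. For each library pair, $\sigma^{(j-1)}$ is executed if the bit is 0, and $\sigma^{(j)}$ if it is 1. Only the behavior of $j$ depends on the bit. An agent $i$ with an edge $j\to i$ looks at a pair that witnessed this edge and decodes by the nearer of its two calibration estimates.

In a broadcast, every agent starts with one message of scheduled length. In each of $N-1$ rounds, every agent in turn sends the table of all messages it knows. If all bits are decoded correctly, each agent learns the messages of its ancestors.

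**Ranks.** The rank of $i$ is the pair formed by its number of ancestors and the least index in its strongly connected component. Ranks are ordered lexicographically. Two agents have the same rank exactly when they lie in the same component, and every edge between different components increases the rank. An agent can compute its component and rank from its ancestors' lists of incoming edges.

**Algorithm 2** (epoch $k$, with $\eta=\eta_k$).

1. Calibrate, broadcast the lists of incoming edges, and compute the ranks. Each agent $j$ sets $b_j$ to a fixed point of $\Theta_j$.

2. For each of the $N^2$ possible ranks in increasing order, run the following *stage*. Let $P$, $C$ and $Q$ be the agents of smaller, equal and larger rank. For $h=1,\dots,H_k$, perform (a)–(d). Then perform (e).

   (a) The members of $C$ compute the center $w^h\in\mathbb R^{Nd}$ of the ellipsoid method of Lemma 18 from the cuts $g^1,\dots,g^{h-1}$. Put $z_j^h=\Pi_j(w_j^h)$ for $j\in C$, and $z^h_j=b_j$ otherwise.

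   (b) Each $i\in C$ in turn makes a best-response call at $z^h$, obtaining $y_i$. Let $\sigma^{h,i}$ be $z^h$ with its $i$-th component replaced by $\nu_\eta(z_i^h,y_i)$. For $i=0$ and for $i\notin C$, let $\sigma^{h,i}=z^h$.

   (c) For $i=0,\dots,N$, execute $\sigma^{h,i}$, which gives each agent $j$ an estimate $f_j^{h,i}$ of $F_j[\sigma^{h,i}]$. Then release $Q$ from $\sigma^{h,i}$, which gives $\tilde\sigma^{h,i}$. Record the pairs $(b,\sigma^{h,i})$ and $(\sigma^{h,i},\tilde\sigma^{h,i})$.

   (d) Let $e_j^h$ be the unit vector along $w_j^h-z_j^h$, or zero if $w_j^h=z_j^h$. Each $j\in C$ rounds
   $$f_j^{h,0}+\frac1N\sum_{i\in C}f_j^{h,i}+3e_j^h$$
   to within $\eta$, using $O(d\log(d/\eta))$ bits, and broadcasts the result $g_j^h$. Put $g_j^h=0$ for $j\notin C$.

   (e) The least member of $C$ computes the weights $\lambda$ of Lemma 18, draws $h\sim\lambda$ and broadcasts it. The profile $b$ is replaced by $z^h$.

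3. Output $\theta_k=b$. Each agent $i$ makes a best-response call at $\theta_k$, obtaining $y_i$. For the value $b'$ of $b$ at the end of each stage, record $(\theta_k,b')$ and the $N$ pairs $\big((y_i,\theta_{-i,k}),(y_i,b'_{-i})\big)$. Add all pairs recorded in this epoch to the library.

All scheduled time slots are spent whether or not they are needed, and a stage with $C=\emptyset$ leaves $b$ unchanged. An agent that receives a malformed message substitutes a fixed valid one. The schedule and the library are therefore well defined even after an estimation error.

### 5.3 Convergence Analysis of Algorithm 2

An epoch is *accurate* if all its operations are. A pair recorded in epoch $k$ is *silent* if
$$\|\Phi_i[\sigma^{(j)}]-\Phi_i[\sigma^{(j-1)}]\|\le\tau_k\quad\text{whenever }j\ne i\text{ and }(j\to i)\notin\mathcal E_k .$$
An epoch is *good* if it is accurate and all pairs recorded in it are silent. The agents need not know whether an epoch is good.

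**Lemma 9.**

(i) Epoch $k$ is accurate with probability at least $1-\eta_k$.

(ii) As long as the operations of an epoch are accurate, its broadcasts are decoded correctly.

(iii) If all epochs $k\ge k_0$ are accurate, at most $N(N-1)$ of them are not good.

**Proof.** Part (i) follows from Lemma 8 and the choice of $\delta_k$.

For (ii), a new estimate is within $2\eta_k$ of the correct calibration estimate. It is more than $\tau_k-2\eta_k>2\eta_k$ away from the other one.

For (iii), an edge of $\mathcal E_k$ has a witness whose true difference exceeds $\tau_k-2\eta_k$. A pair that is not silent has true difference greater than $\tau_k$ for some edge outside $\mathcal E_k$. In both cases, by (4), the difference measured in epoch $k+1$ exceeds $\tau_k-2\eta_k-2\eta_{k+1}\ge\tau_{k+1}$. Hence $\mathcal E_k\subseteq\mathcal E_{k+1}$, and the inclusion is strict when epoch $k$ is not good. ∎

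Now fix an epoch, drop the subscript $k$ from $\tau,\eta,\Lambda$, and put $\kappa=N^2\tau$. Call $A\subseteq\mathcal N$ *closed* if no edge enters $A$ from outside. In each stage, $P$ and $P\cup C$ are closed.

Suppose that a silent pair $(\sigma,\sigma')$ agrees on a closed set $A$. Summing over its hybrids gives
$$\|\Phi_i[\sigma]-\Phi_i[\sigma']\|\le N\tau\quad(i\in A),\qquad|\mu_A[\sigma]-\mu_A[\sigma']|\le2\kappa.\tag{5}$$
The second bound holds because $\mu_{\{i\}}=\langle\Phi_i,(-\theta_i^*,1,0)\rangle$ and $\|\theta_i^*\|\le1$.

**Lemma 10.** Consider a stage with $C\neq\emptyset$, just before the draw in step 2(e). Suppose that all operations of the epoch so far are accurate and all pairs recorded in it so far are silent. Put $S=\mu_P(b)$ and $S^h=\mu_{P\cup C}(z^h)$. Then $S^h\ge-3\kappa$ for every $h$, and
$$\sum_h\lambda_h\Big(S^h+\frac1{N\Lambda}\sum_{i\in C}G_i(z^h)\Big)\le S+3\kappa+\frac{|C|}N(S+6\kappa).\tag{6}$$

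**Proof.** *The Minty inequality for $P\cup C$.* The plans $\sigma^{h,i}$ and $\tilde\sigma^{h,i}$ agree on $P\cup C$. By (5), Assumption 2 and the accuracy of the release,
$$\mu_{P\cup C}[\sigma^{h,i}]\ge\mu_{P\cup C}[\tilde\sigma^{h,i}]-2\kappa\ge-\mu_Q[\tilde\sigma^{h,i}]-2\kappa\ge-3N\eta-2\kappa\ge-3\kappa.\tag{7}$$
For $i=0$ this is the first claim. The plans $b$ and $\sigma^{h,i}$ agree on $P$, so (5) also gives
$$\mu_P[\sigma^{h,i}]\le S+2\kappa.\tag{8}$$

*The margin of the cuts.* Define
$$v_j^h=F_j(z^h)+\frac1N\sum_{i\in C}F_j[\sigma^{h,i}],\qquad V^h=\sum_{j\in C}\langle v_j^h,z_j^h-\theta_j^*\rangle .$$
By (8), $\mu_C(z^h)\ge S^h-S-2\kappa$. For $i\in C$ and $x\sim\sigma^{h,i}$, we combine (7), (8), Lemma 3 and $3\eta/\Lambda\le\kappa$ to get
$$\sum_{j\in C}\langle F_j[\sigma^{h,i}],z_j^h-\theta_j^*\rangle=\mu_C[\sigma^{h,i}]+\mathbb E\langle F_i(x),z_i^h-x_i\rangle\ge\frac{G_i(z^h)}\Lambda-S-6\kappa .$$
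Therefore
$$V^h\ge S^h-S-2\kappa+\frac1{N\Lambda}\sum_{i\in C}G_i(z^h)-\frac{|C|}N(S+6\kappa).\tag{9}$$

*The certificate.* For $j\in C$ we have $g_j^h=\hat v_j^h+3e_j^h$, where $\|\hat v^h_j\|\le3$ and $\|\hat v_j^h-v_j^h\|\le3\eta$. In particular $\|g^h\|\le6\sqrt N$, so Lemma 18 applies.

Since $z_j^h$ is the projection of $w_j^h$, we have $\langle e_j^h,w_j^h-\theta_j^*\rangle\ge\|w_j^h-z_j^h\|$. Hence
$$\langle g_j^h,w_j^h-\theta_j^*\rangle\ge\langle\hat v_j^h,z_j^h-\theta_j^*\rangle\ge\langle v_j^h,z_j^h-\theta_j^*\rangle-6\eta .$$
Lemma 18 at the point $\theta^*$ now yields $\sum_h\lambda_hV^h\le2\eta+6N\eta\le\kappa$. Together with (9), this proves (6). ∎

The quantity $S$ is the loss in the Minty inequality that earlier components pass on to later ones. In (6) it grows only by a factor $1+|C|/N$, and the product of these factors over all components is at most $e$. This keeps the next bound polynomial in $N$.

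**Lemma 11.** For every $k$,
$$\mathbb E\big[G(\theta_k)\,\mathbf 1\{\text{epoch }k\text{ is good}\}\big]\le28N^4\Lambda_k\tau_k .$$

**Proof.** Condition on the history up to the end of the calibration. This fixes the components $C_1,\dots,C_m$, listed by rank. Put $A_l=C_1\cup\dots\cup C_l$.

Let $\Omega_l$ be the event that the hypotheses of Lemma 10 hold in the stage of $C_l$, and let $\Omega_0$ be the sure event. The event $\Omega_l$ is determined before the draw of that stage. These events decrease in $l$, and $\Omega_m$ occurs whenever the epoch is good.

On $\Omega_l$, let $b^l$ be the profile $z^h$ selected by the draw, and define
$$X_l=\mu_{A_l}(b^l)+6\kappa+\frac1{N\Lambda}\sum_{l'\le l}\ \sum_{i\in C_{l'}}G_i(b^{l'}),\qquad X_0=6\kappa .$$
By Lemma 10, $\mu_{A_l}(b^l)+6\kappa\ge0$ on $\Omega_l$, so $X_l\ge0$ there.

On $\Omega_l$, the earlier draws were broadcast correctly. So in Lemma 10 we have $S=\mu_{A_{l-1}}(b^{l-1})$, with $S=0$ for $l=1$. In particular $S+6\kappa\le X_{l-1}$. Averaging over the draw and using (6),
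$$\mathbb E[X_l\mathbf 1_{\Omega_l}]\le\Big(1+\frac{|C_l|}N\Big)\mathbb E[X_{l-1}\mathbf 1_{\Omega_l}]+3\kappa\le\Big(1+\frac{|C_l|}N\Big)\mathbb E[X_{l-1}\mathbf 1_{\Omega_{l-1}}]+3\kappa .$$
Since $\sum_l|C_l|=N$, we get $\mathbb E[X_m\mathbf 1_{\Omega_m}]\le e(6+3N)\kappa\le25N\kappa$. Hence
$$\mathbb E\Big[\mathbf 1_{\Omega_m}\sum_l\sum_{i\in C_l}G_i(b^l)\Big]\le25N^2\Lambda\kappa.\tag{10}$$

Finally, suppose the epoch is good and let $i\in C_l$. The profiles $\theta_k$ and $b^l$ agree on the closed set $A_l$. Applying (5) to the pairs recorded in step 3,
$$G_i(\theta_k)\le J_i(y_i,\theta_{-i,k})-J_i(\theta_k)+\eta\le J_i(y_i,b^l_{-i})-J_i(b^l)+2N\tau+\eta\le G_i(b^l)+3N\tau .$$
Summing over $i$ adds at most $3\kappa$ to (10), which proves the lemma. ∎

**Theorem 12.** Let Assumptions 1 and 2 hold, and let $C_{\rm br}$ be as in Proposition 7.

(i) Run Algorithm 2 with $R=2$, and let $\theta(n)$ be its latest output after $n$ trajectories. Almost surely, for all sufficiently large $n$,
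$$G(\theta(n))\le\mathrm{poly}(N,d,\log n)\sqrt{C_{\rm br}/n}.$$
Moreover, $(\theta_k)$ is a $\gamma_k$-weighted asymptotic Nash equilibrium with probability 1 for every admissible sequence of weights.

(ii) Let $\epsilon,p\in(0,1)$ and $R=\lceil3N^2/p\rceil$. Let $k_0$ be the least $k$ with $84N^4\Lambda_k\tau_k\le p\epsilon$. Let $\hat k$ be uniform on $\{k_0,\dots,k_0+R-1\}$, independent of the run. Then
$$\mathbb P\{G(\theta_{\hat k})\le\epsilon\}\ge1-p,$$
and the first $k_0+R-1$ epochs use at most
$$\mathrm{poly}\big(N,d,1/p,\log(1/\epsilon)\big)\;C_{\rm br}\,\epsilon^{-2}$$
trajectories. In cases (b) and (c) of Proposition 7, the running time is polynomial in $N,d,C_{\rm br},1/(1-\gamma),1/p$ and $1/\epsilon$.

**Proof.** We first count trajectories. Epoch $k$ records $O(N^3H_k)$ pairs, so the library has size $O(kN^3H_k)$. The epoch makes $O(N^2H_k)$ broadcasts, with messages of $\mathrm{poly}(N,d,\Lambda_k)$ bits. Since $k\le R\Lambda_k$, we get $\ell_k\le\mathrm{poly}(N,d,R,\Lambda_k)$. The first $k$ epochs therefore use at most
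$$\mathrm{poly}(N,d,R,\Lambda_k)\,C_{\rm br}\,\tau_k^{-2}\tag{11}$$
trajectories.

(i) By Lemma 9(i) and the Borel–Cantelli lemma, almost surely all late epochs are accurate. By Lemma 9(iii), all but finitely many epochs are then good. By Lemma 11 and Markov's inequality,
$$\mathbb P\{\text{epoch }k\text{ is good and }G(\theta_k)>28N^4k^2\Lambda_k\tau_k\}\le k^{-2}.$$
A second use of the Borel–Cantelli lemma shows that, almost surely, $G(\theta_k)\le28N^4k^2\Lambda_k\tau_k$ for all large $k$.

Here $\tau_k=2^{-k}$. If $\theta(n)=\theta_k$, then (11) applied to $k+1$ gives
$$4^k\le n_k\le n\le\mathrm{poly}(N,d,k)\,C_{\rm br}4^k .$$
This yields the rate. Since $G(\theta_k)\to0$, every weighted average with divergent total weight also tends to zero.

(ii) By (4), some epoch $k\ge k_0$ is inaccurate with probability at most $\tau_{k_0}/4\le p/4$. If none is, Lemma 9(iii) shows that epoch $\hat k$ fails to be good with probability at most $N^2/R\le p/3$. The sequence $\Lambda_k\tau_k$ is decreasing. So by Lemma 11, the probability that epoch $\hat k$ is good and $G(\theta_{\hat k})>\epsilon$ is at most $p/3$. These three probabilities sum to less than $p$.

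The minimality of $k_0$ and the bound $(1-1/R)^R\ge1/4$ give $1/\tau_{k_0+R-1}=\widetilde O(N^4/(p\epsilon))$. The trajectory bound now follows from (11). Outside the best-response calls, the agents only average, project, decode and apply Lemma 18, all in polynomial time. ∎

**Remark 13.** The index $\hat k$ in (ii) is common to the agents, as is the random output index of Chen and Li. Part (i) uses no shared randomness. As in their theorem, the guarantees concern the outer iterates, not the policies played while sampling. In case (a) of Proposition 7, the constant is exponential in one agent's dimension $d$, and we do not claim polynomial time.

## 6. Examples

The first example shows that first-order equilibria are not enough under our assumptions.

**Example 14.** Take one agent, $\mathcal S=\{-1,1\}^2$ with a uniform initial state, and $\mathcal A=\{-1,1\}$. Action $a$ in state $(s^1,s^2)$ pays $as^1s^2$ and leads to $(a,s^1)$. Let $\pi_\theta(a|s)=\frac12+\frac{a\theta}4$ for $\theta\in[-1,1]$.

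The expected reward is zero at times 0 and 1, and is $(\theta/2)^3$ afterwards. Thus
$$J(\theta)=\frac{\gamma^2\theta^3}{8(1-\gamma)} .$$
The Minty condition holds with $\theta^*=1$. The policy is affine, its score is bounded and Lipschitz, and every state has positive discounted probability. Yet $F(0)=0$ and $G(0)>0$. Exact extra-gradient and proximal methods started at $0$ never move, while Theorem 12 applies.

The example also shows that the gradient domination lemma of Chen and Li (2022, Lemma 11) needs a further hypothesis for general concave policy classes. For this reason (3) is stated as an explicit assumption in Proposition 7(b).

The second example shows that the exponent of $\epsilon$ in Theorem 12 is optimal.

**Proposition 15.** For $\epsilon\le1/16$, there are two games satisfying Assumptions 1(i), 2 and (3), with $U=B=M=1$ and $\gamma=1/2$ before rescaling, with the following property. An algorithm that uses at most $n$ trajectories and finds an $\epsilon$-Nash equilibrium of each game with probability at least $3/4$ must have $n\ge1/(512\epsilon^2)$.

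**Proof.** Take one agent with the policies of Example 14, and a sign $\omega\in\{-1,1\}$. The initial state pays 0. Action $a$ leads with probability $\frac12+4\epsilon\omega a$ to an absorbing state that pays 1, and otherwise to an absorbing state that pays 0.

Then $J(\theta)=\frac12+2\epsilon\omega\theta$, so the assumptions hold with $\theta^*=\omega$. An $\epsilon$-Nash equilibrium satisfies $\omega\theta\ge1/2$ and thus identifies $\omega$. The laws of the observations in the two games must therefore be at total variation distance at least $1/2$.

Each trajectory contributes at most $256\epsilon^2$ to their Kullback–Leibler divergence. Pinsker's inequality gives $256n\epsilon^2\ge1/2$. ∎

## 7. Conclusion

Under the Minty condition, decentralized learning of a Nash equilibrium reduces to single-agent learning with overhead polynomial in $N$, $d$ and $\log(1/\epsilon)$. This gives almost sure last-iterate convergence of the Nash gap and the optimal exponent $\epsilon^{-2}$, without a coverage assumption. There is no conflict with the $\Theta(\epsilon^{-4})$ complexity reported by Zhang et al. (2026), which concerns root finding for general weak Minty operators.

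The polynomials in Theorem 12 have high degree, and the dependence on the failure probability is polynomial rather than logarithmic. Algorithm 2 also relies on all agents following the signalling schedule. We do not know whether a method without signalling, such as a variant of Algorithm 1, can attain the same exponent.

## Appendix A. Supplementary Lemmas

**Lemma 16** (Pinelis, 1994, Theorem 3.5). Let $(Z_s)$ be a martingale in a Euclidean space with $Z_0=0$ and $\|Z_s-Z_{s-1}\|\le c_s$ for constants $c_s$. Then
$$\mathbb P\Big\{\max_s\|Z_s\|\ge r\Big\}\le2\exp\Big(-\frac{r^2}{2\sum_sc_s^2}\Big).$$

**Lemma 17** (Zinkevich, 2003). Let $x_{s+1}=\Pi_i(x_s-a_sv_s)$, where $x_1\in\Theta_i$, $\|v_s\|\le1$, and the steps $a_s>0$ are nonincreasing. As $\Theta_i$ has diameter at most 2, every $x\in\Theta_i$ satisfies
$$\sum_{s\le n}\langle v_s,x_s-x\rangle\le\frac2{a_n}+\frac12\sum_{s\le n}a_s .$$

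The next lemma is a form of the accuracy certificates of Nemirovski et al. (2010).

**Lemma 18.** Let $D=Nd$, $\eta\in(0,1)$ and $H=\lceil2D(D+1)\log(13N/\eta)\rceil$. Run the central-cut ellipsoid method for $H$ steps from the ball of radius $2\sqrt N$ about the origin of $\mathbb R^D$. At the center $w^h$ it receives an arbitrary vector $g^h$ with $\|g^h\|\le6\sqrt N$ and keeps the half $\langle g^h,x-w^h\rangle\le0$. It makes no change if $g^h=0$. Then a probability vector $\lambda$ with
$$\max_{\|x\|\le\sqrt N}\sum_h\lambda_h\langle g^h,w^h-x\rangle\le2\eta$$
exists and can be computed in time polynomial in $D$ and $\log(1/\eta)$.

**Proof.** If some $g^h$ is zero, put all the weight on it. Otherwise each step multiplies the volume by at most $e^{-1/(2(D+1))}$ (Grötschel et al., 1988). The last ellipsoid therefore has smaller volume than a ball of radius $\eta/(6\sqrt N)$.

For $\|x\|\le\sqrt N$, the ball of this radius about $x$ lies in the first ellipsoid. So it contains a point $x'$ that is cut off at some step $h$, and then
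$$\langle g^h,w^h-x\rangle<\langle g^h,x'-x\rangle\le\eta .$$
By the minimax theorem, some $\lambda$ achieves the bound $\eta$. The maximum in the statement equals the convex function
$$\sum_h\lambda_h\langle g^h,w^h\rangle+\sqrt N\,\Big\|\sum_h\lambda_hg^h\Big\| .$$
Its coefficients are at most exponential in $H$, so it can be minimized over the simplex to within $\eta$ in polynomial time. ∎

## Appendix B. Proofs of Lemma 6 and Proposition 7

Write $r_t=r_i(s_t,a_t)$, and let $T$ be the trajectory length.

**Proof of Lemma 6.** Let $\hat J_i=\sum_{t<T}\gamma^tr_t$ along a trajectory of $\theta$. Then $|\hat J_i|\le1$ and its bias is at most $\gamma^T$.

In case (i), let $\hat F_i$ be the estimator given by (1), truncated to $t<T$, along the same trajectory. Its norm is at most $UB\sum_t(t+1)\gamma^t\le1$. Its bias is at most
$$UB\sum_{t\ge T}(t+1)\gamma^t\le\gamma^T\big(1+T(1-\gamma)\big).$$

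In case (ii), each agent uses one further trajectory. It draws a time $t$ with probability $(1-\gamma)\gamma^t$, plays a uniform action $a_i$ at that time, and otherwise follows its policy. With $\mathbf 1_{(s,a_i)}$ a coordinate vector, it sets
$$\hat F_i=-\frac{\sqrt{|\mathcal S|}\,|\mathcal A_i|}{1-\gamma}\,\mathbf 1_{(s_t,a_i)}\sum_{l=t}^{T-1}\gamma^{l-t}r_l,$$
and $\hat F_i=0$ if $t\ge T$. The norm is at most 1, and the untruncated estimator is unbiased. The bias is thus at most $\mathbb E\gamma^{\max(T-t,0)}=\gamma^T(1+T(1-\gamma))$.

In both cases, each of the three blocks of $\hat\Phi_i$ has bias at most $2e^{-T(1-\gamma)/2}\le2\eta/7$. The total is at most $2\sqrt3\,\eta/7\le\eta/2$. ∎

**Proof of Proposition 7.** We suppress the fixed parameters of the other agents. For (a) and (b), put $\varrho=(1-\gamma)/(2B)$. For a trajectory sampled at $c\in\Theta_i$, and $x\in\Theta_i$ with $\|x-c\|\le\varrho$, define
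$$\omega_t(x)=\prod_{l\le t}\frac{\pi_x(a_{i,l}|s_l)}{\pi_c(a_{i,l}|s_l)} .$$
Agent $i$ can compute this likelihood ratio. The score bound gives
$$\gamma^t\omega_t(x)\le\gamma^te^{B\varrho(t+1)}\le2e^{-(1-\gamma)t/2}.\tag{12}$$

*(a)* Take $T$ with $\gamma^T\le\eta/8$. The sum $\sum_{t<T}\gamma^t\omega_t(x)r_t$ is unbiased for the truncated return at $x$, and by (12) it is bounded by 8.

Cover $\Theta_i$ by at most $(3/\varrho)^d$ balls of radius $\varrho$ centered in $\Theta_i$. Also take an $\eta/4$-net of $\Theta_i$ with at most $(9/\eta)^d$ points. Sample $O(\eta^{-2}(d\log(9/\eta)+\log(2/\delta)))$ trajectories at each center, and evaluate each net point from a center within distance $\varrho$.

By Lemma 16 and a union bound, with probability at least $1-\delta$ all these estimates are within $3\eta/8$ of $J_i$. Since $J_i$ is 1-Lipschitz, the net point with the largest estimate is an $\eta$-best response.

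*(b)* We use a variance-reduced Frank–Wolfe method (Yurtsever et al., 2019) with importance weights (Xu et al., 2020). Let
$$\hat F^c(x)=-\sum_{t<T}\gamma^tr_t\,\omega_t(x)\sum_{l\le t}\nabla\log\pi_x(a_{i,l}|s_l).$$
Its mean is the truncation $F^T(x)$ of (1).

By (12) and $\|\nabla\omega_t\|\le(t+1)B\omega_t$, the map $\hat F^c$ is Lipschitz within distance $\varrho$ of $c$, with constant
$$2U\sum_te^{-(1-\gamma)t/2}\big((t+1)^2B^2+(t+1)L_\Theta\big)\le L,\qquad L=O\Big(\frac{B+L_\Theta}{1-\gamma}\Big).$$
We may take $L\ge1/\varrho$. Taking expectations and letting $T\to\infty$ shows that $F_i$ is $L$-Lipschitz locally, hence on the convex set $\Theta_i$.

Put $\zeta=\eta/(16M)$ and choose $T$ so that $\|F^T-F_i\|\le\zeta$. For a large absolute constant $c_0$, let
$$n=\big\lceil c_0L^2M^4\eta^{-2}\log^2(8/\eta)\log(2/\delta)\big\rceil,\qquad a=\frac Mn\log\frac8\eta .$$
Then $a\le\eta/(8ML)$, and so $2a\le\varrho$.

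Start at any $x_0\in\Theta_i$, and let $v_0$ be the average of $n$ independent copies of $\hat F^{x_0}(x_0)$. For $s<n$, set
$$y_s\in\arg\min_{y\in\Theta_i}\langle v_s,y\rangle,\qquad x_{s+1}=x_s+a(y_s-x_s),\qquad v_{s+1}=v_s+\hat F^{x_s}(x_{s+1})-\hat F^{x_s}(x_s),$$
using one fresh trajectory at $x_s$.

The errors $v_s-F^T(x_s)$ are partial sums of a martingale with $n$ increments bounded by $2/n$, followed by $n$ increments bounded by $4La$. By Lemma 16 and the choice of $n$, with probability at least $1-\delta$ all these errors have norm at most $\zeta$. Then $\|v_s-F_i(x_s)\|\le2\zeta$ for all $s$.

On this event, smoothness and (3) give
$$G_i(x_{s+1})\le G_i(x_s)-a\langle F_i(x_s),x_s-y_s\rangle+2La^2\le\Big(1-\frac aM\Big)G_i(x_s)+4a\zeta+2La^2 .$$
Therefore $G_i(x_n)\le2e^{-an/M}+4M\zeta+2MLa\le3\eta/4$.

*(c)* We use the following consequence of Azar et al. (2017, Theorem 1). Consider an episodic decision process with $S'$ states, $A'$ actions, horizon $H'$ and known rewards in $[0,1]$. With probability at least $1-\delta$, the polynomial-time algorithm UCBVI has regret $O\big(H'^2S'^2A'\sqrt n\log^2(H'S'A'n/\delta)\big)$ over $n$ episodes.

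Take $T$ with $\gamma^T\le\eta/20$. After step $t$, the agent draws a bit with mean $(1+\gamma^tr_t)/2$. It appends the time and the latest bit to the state, treats that bit as the reward, and adds a dummy initial state. This gives a process of the above kind, whose value is a constant plus half of the truncated return.

Run UCBVI for $n$ episodes, with $n$ of the size stated in the proposition. Form the uniform mixture of the policies it used, continued arbitrarily after time $T$. With probability at least $1-\delta/2$, this mixture has discounted return at least $\max J_i-\eta/2$.

Let $\xi$ be the normalized discounted state–action occupancy of the mixture. The stationary policy $\pi(a_i|s)=\xi(s,a_i)/\xi(s)$ has the same occupancy (Puterman, 1994, Theorem 6.9.1), and hence the same return. It is defined arbitrarily where $\xi(s)=0$.

Run the mixture $n$ more times, recording one state–action pair per run at a geometric time capped at $T$. With probability at least $1-\delta/2$, the empirical law $\hat\xi$ satisfies
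$$\|\hat\xi-\xi\|_1\le O\Big(\sqrt{|\mathcal S||\mathcal A_i|\log(2/\delta)/n}\Big)+2\gamma^T\le\eta/4 .$$
Let $\hat\pi$ be the stationary policy defined by $\hat\xi$ in the same way. The performance difference identity gives
$$|J_i(\pi)-J_i(\hat\pi)|\le\frac U{(1-\gamma)^2}\sum_s\xi(s)\|\pi(\cdot|s)-\hat\pi(\cdot|s)\|_1\le2\|\xi-\hat\xi\|_1\le\eta/2 .$$
Thus $\hat\pi$ is an $\eta$-best response. ∎
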